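# Uniform convergence of EEBoost paths for estimating equations that are not gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

EEBoost builds a variable selection path by taking small coordinate steps directed by an estimating function. Wolfson (2010) related its initial direction to that of an $L_1$-constrained path, assuming that the corresponding limits for the linear predictor exist and agree. We remove this assumption and compare entire paths. Suppose the estimating function is real analytic and its Jacobian, which need not be symmetric, is positive definite on contrasts between the coordinates tied for selection. Then EEBoost converges to the $L_1$-penalized estimating equation path if and only if that path is componentwise monotone. In that case the uniform error is of the order of the step length, which is optimal. Without monotonicity, EEBoost still has a unique limiting path, whatever the tie-breaking rule. Counterexamples show that analyticity cannot be weakened to infinite differentiability, that positive principal minors do not suffice, and that the nonmonotone case admits no universal polynomial rate.

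**Keywords:** Variable selection, estimating equations, boosting, $L_1$ penalization, Skorokhod problem

## 1 Introduction

Estimating equations can accommodate correlation and missingness without a full likelihood, but they are often not the gradient of any loss. EEBoost (Wolfson, 2010) uses them for variable selection, and its justification is its resemblance to $L_1$ penalization. Wolfson's Theorem 1 expresses this resemblance locally: started on the penalized path, EEBoost sets off along its tangent. The theorem concerns runs of vanishing total length and gives no error bound. Its Condition 4 also assumes the desired conclusion at the level of the linear predictor.

This paper asks whether EEBoost follows the penalized path over a run of fixed length, and how closely. Section 2 describes the algorithm and its continuous version. Section 3 states the results, Section 4 examines their conditions in two settings, and Section 5 lists what remains open. The proofs are in the Supplementary Materials.

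### 1.1 Setup and notation

The data are fixed throughout. The estimating function $g:\mathbb R^p\to\mathbb R^p$ is signed like the gradient of a loss, and $J=\partial g/\partial\beta$ is its Jacobian. We write $|\cdot|$ for the Euclidean and operator norms and $\mathbf 1$ for a vector of ones.

Let $\mathcal V=\{\pm e_1,\dots,\pm e_p\}$ be the signed coordinate directions. The *slack* of $v\in\mathcal V$ and the *tied set* are
$$
w_v(\beta)=v'g(\beta)+\|g(\beta)\|_\infty\ge0,\qquad \mathcal A(\beta)=\{v:w_v(\beta)=0\}.
$$
If $g(\beta)\neq0$, the vectors in $\mathcal A(\beta)$ are orthonormal.

A function on a compact interval is *analytic* if it extends analytically to a neighborhood of the interval. It is *piecewise analytic* if finitely many such intervals cover its domain.

### 1.2 Previous work

For convex losses, Efron et al. (2004) and Rosset et al. (2004) matched the directions of boosting and monotone LASSO paths. Tibshirani (2015) points out that these comparisons are local. Hastie et al. (2007) described the infinitesimal algorithm without monotonicity. Zhao and Yu (2007) obtained global convergence for strongly convex losses by adding backward steps. Tibshirani (2015) and Freund et al. (2017) bounded errors in the objective value. All of these arguments use a loss function.

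For operators that are not gradients, Hough (2026) proved convergence of the Frank–Wolfe method for monotone variational inequalities. The closest quantitative results are those of Harks (2026a,b). The first bounds greedy recursions driven by a nonsymmetric positive definite matrix, which amounts here to tracking a straight line along which all candidate directions stay tied. The second obtains the optimal Frank–Wolfe rate toward a single solution of a $C^1$ problem. Our Condition B is Harks's coercivity condition on the exposed face, and we absorb Taylor remainders as he does. Our target, however, is a curved path whose tied set changes, possibly tangentially. Theorem 3 shows that even $C^\infty$ smoothness is then insufficient.

Our proofs pass through the Skorokhod reflection problem. Its solutions need not be unique (Mandelbaum, 1989; Bernard and El Kharroubi, 1991), even for positive definite matrices (Stewart, 2009). Van der Schaft and Schumacher (1998) obtained uniqueness among *smooth* continuations of complementarity systems, but limits of EEBoost are not known in advance to be smooth. That analyticity can restore uniqueness is familiar from impact mechanics (Ballard, 2000). Our main new tool, Lemma 3, bounds the distance from an analytic solution to *every* approximate solution, linearly in the approximation error.

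## 2 EEBoost

**Algorithm 1 (EEBoost).** *Fix a step length $\epsilon>0$ and a starting point $\beta_B(0)$. For $T=0,1,\dots$,*

1. *choose any $v\in\mathcal A(\beta_B(T))$;*
2. *set $\beta_B(T+1)=\beta_B(T)+\epsilon v$.*

Wherever $g\ne0$, this is Wolfson's algorithm with an arbitrary rule for ties.

We also need a continuous version. A *$\delta$-path* on $[a,b]$ is a curve
$$
\beta(t)=\beta(a)+\sum_{v\in\mathcal V}z_v(t)v,\qquad \sum_v z_v(t)=t-a,
$$
where each $z_v$ is nondecreasing, vanishes at $a$, and is constant on every interval on which $w_v(\beta(t))>\delta$. A $0$-path is called a *flow*. If $g$ is Lipschitz, the linear interpolation of EEBoost in the time variable $t=T\epsilon$ is a $\delta$-path with $\delta=O(\epsilon)$.

## 3 Properties of EEBoost

### 3.1 Estimating equations and $L_1$ penalization

An *$L_1$ path* is a continuous curve $\beta_L$ satisfying
$$
\|\beta_L(s)\|_1=s,\qquad (b-\beta_L(s))'g(\beta_L(s))\ge0\quad\text{whenever }\|b\|_1\le s. \tag{1}
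$$
Since $\sum_v(v'\beta)_+w_v(\beta)=\beta'g(\beta)+\|\beta\|_1\|g(\beta)\|_\infty$, the inequality in (1) is equivalent to
$$
v'\beta_L(s)>0\ \Longrightarrow\ v\in\mathcal A(\beta_L(s)). \tag{2}
$$
These are the $L_1$-penalized estimating equations of Fu (2003). If $g=\nabla\ell$, they are the first-order conditions for minimizing $\ell$ under a binding $L_1$ constraint.

Wolfson takes $\ell$ to be a projected log likelihood ratio, whose gradient matches $g$ at an anchor point. In those terms, (1) is the first-order condition when the anchor is $\beta_L(s)$ itself. Moving the anchor is necessary. Take the linear model with design $\mathrm{diag}(1,2)$, outcomes $(2,1)'$ and unit variances. The projected likelihood ratio anchored at $0$ is $(1+2\beta_1)(1+2\beta_2)$, and its constrained maximizer leaves $0$ in direction $(1/2,1/2)$. But $g=(\beta_1-2,\,4\beta_2-2)'$, so both EEBoost and (1) leave in direction $(4/5,1/5)$.

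### 3.2 EEBoost and $L_1$ penalization

Let $\Omega$ be the set of points $\beta$ satisfying the following conditions.

*[Condition A] $g$ is real analytic near $\beta$, and $g(\beta)\ne0$.*

*[Condition B] $d'J(\beta)d>0$ for every nonzero $d\in\mathrm{span}\{u-v:u,v\in\mathcal A(\beta)\}$.*

The set $\Omega$ is open, because tied sets at nearby points are subsets of $\mathcal A(\beta)$.

**Theorem 1.** *Let $\beta_L:[s_0,s_1]\to\Omega$ be an $L_1$ path, and start EEBoost at $\beta_L(s_0)$. The following are equivalent.*

*(a) Every $|\beta_{L,j}(s)|$ is nondecreasing in $s$.*

*(b) For some tie-breaking rule, $\beta_B(\lfloor t/\epsilon\rfloor)\to\beta_L(s_0+t)$ as $\epsilon\to0$, for each $t\in[0,s_1-s_0]$.*

*(c) There are $C,\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$ and all tie-breaking rules,*
$$
\max_{0\le T\epsilon\le s_1-s_0}|\beta_B(T)-\beta_L(s_0+T\epsilon)|\le C\epsilon. \tag{3}
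$$

The order in (3) is exact whenever two coefficients move simultaneously. Indeed, consecutive errors near a smooth point $s$ differ by $\epsilon(v-\nabla\beta_L(s))+o(\epsilon)$, and $\nabla\beta_L(s)\notin\mathcal V$ if it has two nonzero entries.

Nothing is assumed about the boosting path. Several variables may enter at once, enter with zero velocity, or stay tied without entering. Condition B concerns only the tied coordinates, so $p>n$ is allowed. It holds automatically when the tied set has one element, and it holds in a linear model when the tied columns are linearly independent.

The next result drops monotonicity.

**Theorem 2.** *From each $\beta^\circ\in\Omega$ there is a unique maximal flow $\beta_\infty:[0,t_{\max})\to\Omega$. If $t_{\max}<\infty$, its limit at $t_{\max}$ lies outside $\Omega$. For EEBoost started at $\beta^\circ$ and each $t_1<t_{\max}$,*
$$
\max_{0\le T\epsilon\le t_1}|\beta_B(T)-\beta_\infty(T\epsilon)|\to0\qquad(\epsilon\to0), \tag{4}
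$$
*uniformly over tie-breaking rules. If $\beta_\infty$ is piecewise analytic on $[0,t_1]$, the error is $O(\epsilon)$.*

Wolfson's local conclusion follows for the path (1), without his Conditions 3 and 4 and without analyticity. We record it for comparison; this local statement is close to the results of Harks (2026a,b).

**Corollary 1.** *Suppose only that $g$ is differentiable at $\beta^\circ$, that $g(\beta^\circ)\ne0$, and that Condition B holds there. Let $d$ be the unique point of $\mathrm{conv}\,\mathcal A(\beta^\circ)$ with $(v-d)'J(\beta^\circ)d\ge0$ for all $v\in\mathcal A(\beta^\circ)$. Then EEBoost started at $\beta^\circ$ satisfies*
$$
\frac{\beta_B(T)-\beta^\circ}{T\epsilon}=d+O(1/T)+o(1)\qquad(T\epsilon\to0).
$$
*If $\beta^\circ=\beta_L(s)$ and (a) holds just to the right of $s$, then $d$ is the right derivative of $\beta_L$ at $s$.*

The natural weakenings of our hypotheses all fail.

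**Theorem 3.** *In each of the following examples, EEBoost starts at $0$ and ties are broken arbitrarily.*

*(i) There is an affine $g$ on $\mathbb R^3$ whose Jacobian has positive principal minors and whose $L_1$ path on $[0,1]$ is unique and monotone, but for which $|\beta_B(T)-\beta_L(T\epsilon)|\ge cT\epsilon$ whenever $T\epsilon\le1$, with $c>0$.*

*(ii) There is a $C^\infty$ function $g$ on $\mathbb R^5$ that is nonzero and satisfies Condition B throughout $\{\|\beta\|_1\le2\}$, and that has a monotone $L_1$ path on $[0,2]$ to which EEBoost does not converge.*

*(iii) For every $\alpha>0$ there are an affine $g$ on $\mathbb R^7$ with $J+J'$ positive definite, and a time $t_1<t_{\max}$, such that the error in (4) is at least $\epsilon^\alpha$ along a sequence $\epsilon\to0$.*

## 4 Example Applications

### 4.1 Correlated outcomes

Generalized estimating equations have $g=-\sum_iD_i'V_i^{-1}(Y_i-\mu_i)$, where $D_i=\partial\mu_i/\partial\beta$ and $V_i$ is a working covariance. With the identity, logit or log link and the usual variance functions, $g$ is analytic wherever the $V_i$ are positive definite. This remains true if the working correlation is re-estimated at each step by a moment formula with nonzero denominator.

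Here $J=\sum_iD_i'V_i^{-1}D_i+N$, where the residual term $N$ is generally nonsymmetric. Condition B holds if, on the tied coordinates, the smallest eigenvalue of the first term exceeds the norm of $(N+N')/2$. The skew part of $N$ is unrestricted.

### 4.2 Time-to-event data with missing covariates

Consider the inverse probability weighted Cox equations, with weights that do not depend on $\beta$. They are analytic, and $J$ is a positive combination of weighted covariance matrices over risk sets. Condition B holds if one of these matrices is nonsingular on the tied covariates. Bound (3) then applies on every compact monotone stretch of the penalized path on which $g\neq0$.

## 5 Discussion

For analytic equations satisfying Condition B, monotonicity exactly characterizes agreement between EEBoost and $L_1$ penalization. Our constant $C$ depends on the data and the path, and it is not explicit because the proof uses compactness. Bounding it as $n$ and $p$ grow remains open. We also do not know whether (4) always holds at some polynomial rate that depends on $g$.

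## References

Ballard, P. (2000). The dynamics of discrete mechanical systems with perfect unilateral constraints. *Arch. Ration. Mech. Anal.* **154,** 199–274.

Bernard, A. and El Kharroubi, A. (1991). Régulations déterministes et stochastiques dans le premier "orthant" de $\mathbb R^n$. *Stochastics Stochastics Rep.* **34,** 149–167.

Efron, B., Hastie, T., Johnstone, I., and Tibshirani, R. (2004). Least angle regression. *Ann. Statist.* **32,** 407–451.

Facchinei, F. and Pang, J.-S. (2003). *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer.

Freund, R. M., Grigas, P., and Mazumder, R. (2017). A new perspective on boosting in linear regression via subgradient optimization and relatives. *Ann. Statist.* **45,** 2328–2364.

Fu, W. J. (2003). Penalized estimating equations. *Biometrics* **59,** 126–132.

Harks, T. (2026a). Polyhedral invariance and quantitative bounds for robust greedy dynamics. arXiv:2609.18342.

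Harks, T. (2026b). Last-iterate convergence of Frank–Wolfe for nonlinear variational inequalities on polytopes. arXiv:2610.17127.

Hastie, T., Taylor, J., Tibshirani, R., and Walther, G. (2007). Forward stagewise regression and the monotone lasso. *Electron. J. Statist.* **1,** 1–29.

Hofbauer, J. and Sandholm, W. H. (2009). Stable games and their dynamics. *J. Econom. Theory* **144,** 1665–1693.

Hough, M. (2026). Convergence of the Frank–Wolfe algorithm for monotone variational inequalities. arXiv:2603.12104.

Mandelbaum, A. (1989). The dynamic complementarity problem. Manuscript; see the exposition by R. F. Bass, arXiv:2407.00833.

Rosset, S., Zhu, J., and Hastie, T. (2004). Boosting as a regularized path to a maximum margin classifier. *J. Mach. Learn. Res.* **5,** 941–973.

Stewart, D. E. (2009). Uniqueness for solutions of differential complementarity problems. *Math. Program.* **118,** 327–345.

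Tibshirani, R. J. (2015). A general framework for fast stagewise algorithms. *J. Mach. Learn. Res.* **16,** 2543–2588.

van der Schaft, A. J. and Schumacher, J. M. (1998). Complementarity modeling of hybrid systems. *IEEE Trans. Automat. Control* **43,** 483–490.

Williams, R. J. (1998). An invariance principle for semimartingale reflecting Brownian motions in an orthant. *Queueing Systems* **30,** 5–25.

Wolfson, J. (2010). EEBoost: A general method for prediction and variable selection based on estimating equations. Manuscript of February 17; published in *J. Amer. Statist. Assoc.* **106** (2011), 296–305.

Zhao, P. and Yu, B. (2007). Stagewise lasso. *J. Mach. Learn. Res.* **8,** 2701–2726.

## Supplementary Materials

### S1 Stability of a linear reflection problem

Let $R$ be an $m\times m$ matrix, not necessarily symmetric, with $y'Ry\ge\mu|y|^2$ for some $\mu>0$. Principal submatrices inherit this property. So does the Schur complement of $R_{jj}$, as one sees by choosing $y_j$ to make $(Ry)_j=0$.

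Call a pair $(z,w)$ of continuous $\mathbb R^m$-valued functions *$\delta$-complementary* if, for each $i$,

- $z_i$ is nondecreasing and $w_i\ge-\delta$;
- $z_i$ is constant on every interval on which $w_i>\delta$.

Its *input* is $x=w-Rz$, and $\mathrm{osc}\,x=\max_{t,t'}|x(t)-x(t')|$.

The first lemma is a known oscillation inequality (Bernard and El Kharroubi, 1991; Williams, 1998). In our setting it has a short proof.

**Lemma 1.** *There is $B=B(R)$ such that every $\delta$-complementary pair on $[a,b]$ satisfies $|z(b)-z(a)|\le B(\delta+\mathrm{osc}\,x)$.*

*Proof.* Use induction on $m$, the case $m=0$ being empty. Put $e=\delta+\mathrm{osc}\,x$ and $\Delta=z(b)-z(a)$.

If $\Delta_i>0$, let $t_i$ be the first time at which $z_i$ reaches $z_i(b)$. Then $w_i(t_i)\le\delta$ and $w_i(a)\ge-\delta$, so $(R(z(t_i)-z(a)))_i\le2e$. On $[t_i,b]$, coordinate $i$ is constant, so the induction hypothesis for the other coordinates gives $|z(b)-z(t_i)|\le B'e$. Hence $(R\Delta)_i\le(2+|R|B')e$ whenever $\Delta_i>0$, and
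$$
\mu|\Delta|^2\le\Delta'R\Delta\le\sqrt m\,|\Delta|\,(2+|R|B')e.\qquad\square
$$

The second lemma treats nearly linear inputs. Its computation is the one behind the Lyapunov function for best-response dynamics in stable games (Hofbauer and Sandholm, 2009).

**Lemma 2.** *Let $\theta,\omega\ge0$ with $\theta'\omega=0$, and put $q=\omega-R\theta$. Given $\chi>0$, the following holds for all sufficiently small $\eta>0$. If a pair is $\eta h$-complementary on an interval of length $h$, and $|x(t')-x(t)-q(t'-t)|\le\eta h$ there, then its increments over the interval satisfy*
$$
\theta'\Delta w/h+\mu|\Delta z/h-\theta|^2\le\chi. \tag{5}
$$

*Proof.* Rescale the interval to $[0,1]$ and normalize $z(0)=0$. Suppose that pairs $(z^n,w^n)$ with tolerances $\eta_n\to0$ violate (5). By Lemma 1,
$$
|z^n(t')-z^n(t)|\le B(|q||t'-t|+2\eta_n).
$$
By Helly's theorem, a subsequence converges pointwise to a nondecreasing Lipschitz function $z$. Monotonicity makes the convergence uniform. Thus $w^n-w^n(0)$ converges uniformly to $u(t)=qt+Rz(t)$.

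Let $t\in(0,1)$ be a point of differentiability with $\dot z_i(t)>0$. On any neighborhood of $t$, the function $z_i^n$ is nonconstant for large $n$. Somewhere in that neighborhood, therefore, $w_i^n\le\eta_n\le\min w_i^n+2\eta_n$. It follows that $t$ minimizes $u_i$, so $\dot u_i(t)=0$.

Hence $\dot z'\dot u=0$ almost everywhere. Since $\dot u=\omega+R(\dot z-\theta)$,
$$
\theta'\dot u=-(\dot z-\theta)'\dot u=-\dot z'\omega-(\dot z-\theta)'R(\dot z-\theta)\le-\mu|\dot z-\theta|^2.
$$
Integration and Jensen's inequality give $\theta'u(1)+\mu|z(1)-\theta|^2\le0$, a contradiction. $\square$

**Lemma 3.** *Let $(z^*,w^*)$ be an analytic $0$-complementary pair on a compact interval $I$. There is a constant $C$ with the following property. Suppose $\delta>0$ and $(z,w)$ is $\delta$-complementary on $[a,b]\subseteq I$, with*
$$
w=w^*+Ry,\qquad y=z-z^*,\qquad |y(a)|\le\delta.
$$
*Then $|y|\le C\delta$ on $[a,b]$.*

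*Proof.* Use induction on $m$, the case $m=0$ being empty. We show that controlling one coordinate suffices, and then control a coordinate along which the reference pair moves fastest. Constants in $O(\cdot)$ do not depend on $\delta$, $[a,b]$ or $(z,w)$.

*Step 1: eliminating a coordinate.* For each $K\ge1$ there is $C(K)$ such that, on any $[a,b']\subseteq[a,b]$ and for any $j$,
$$
\max|y_j|\le K\delta\ \text{ or }\ \max|(Ry)_j|\le K\delta\quad\Longrightarrow\quad\max|y|\le C(K)\delta. \tag{6}
$$
Under the first alternative, $w_{-j}=w^*_{-j}+R_{-j,-j}y_{-j}+O(K\delta)$. Under the second, $y_j=-R_{j,-j}y_{-j}/R_{jj}+O(K\delta)$, and the same identity holds with the Schur complement in place of $R_{-j,-j}$. Dropping the error term leaves an $O(K\delta)$-complementary pair in dimension $m-1$. The induction hypothesis, with reference $(z^*_{-j},w^*_{-j})$, bounds $y_{-j}$ and hence $y$.

*Step 2: localization.* If the lemma holds on two adjacent intervals with constants at least $1$, it holds on their union with the product of the constants. By compactness, we may take $I$ to be a short one-sided neighborhood of a point $t^\circ$.

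If $f=(z^*,w^*)$ is constant, so is the input $x=w^*-Rz^*$, and Lemma 1 finishes the proof. Otherwise analyticity implies that $\dot f/|\dot f|$ has a one-sided limit $(\theta,\omega)\ne0$ at $t^\circ$, with $\theta\ge0$.

A nonconstant $z_i^*$ is nonconstant on every interval, which forces $w_i^*\equiv0$. Therefore $\theta_i>0$ implies $w_i^*\equiv0$, and $\omega_i\ne0$ implies that $z_i^*$ is constant. In particular $\theta'\omega=0$.

Reparametrize $I$ by the arc length of $f$. This affects neither (6) nor the conclusion. By shrinking $I$, we can make $\dot f$ uniformly close to $(\theta,\omega)$, and $\dot x$ uniformly close to $q=\omega-R\theta$. Since $|\dot f|=1$, Lemma 1 shows that
$$
z,\ w\text{ and }y\text{ change by at most }B_1(h+\delta)\text{ over a time }h, \tag{7}
$$
where $B_1$ depends only on $R$.

*Step 3: the case where some $\omega_j<0$.* Shrink $I$ so that $\dot w_j^*\le\omega_j/2$. Let $t_1$ be the last time in $[a,b]$ with $z_j(t_1)=z_j(a)$. On $[a,t_1]$ we have $|y_j|\le\delta$, so $|y|\le C(1)\delta$ by (6).

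If $t_1<b$, then $w_j(t_1)\le\delta$, and thus $w_j^*(t_1)=O(\delta)$. Since $w_j^*$ is nonnegative and decreases at rate at least $|\omega_j|/2$, we get $b-t_1=O(\delta)$. Now (7) completes this case.

In the remaining cases $\omega\ge0$. We will choose $\chi$, take $\eta$ from Lemma 2, and shrink $I$ so that $|\dot x-q|\le\eta$. Divide $[a,b]$ into windows of length $h=\delta/\eta$, the last possibly shorter. Inequality (5) holds on every full window. By (7), $z$ and $w$ change by at most $K_1\delta$ within a window, where $K_1=B_1(1+1/\eta)$.

*Step 4: the case $\omega\ge0$, $\theta\ne0$.* Let $\theta_j$ be the smallest positive entry of $\theta$, and take $\chi=\mu\theta_j^2$. On a full window there are two possibilities.

- Some $i$ with $\theta_i>0$ has $w_i>\delta$ throughout. Then $\Delta z_i=0$, and (5) gives $\theta'\Delta w\le0$.
- Every such $w_i$ is at most $\delta$ somewhere. Then $\theta'w\le\|\theta\|_1(1+K_1)\delta$ at the end of the window.

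Initially $\theta'w(a)=\theta'Ry(a)\le|R|\delta$. Thus $\theta'w\le O(\delta)$ at the end of every full window, and hence everywhere. Together with $w\ge-\delta\mathbf 1$, this gives $|w_j|=O(\delta)$. Since $w_j^*\equiv0$, we have $w_j=(Ry)_j$, and (6) applies.

*Step 5: the case $\omega\ge0$, $\theta=0$.* Pick $j$ with $\omega_j>0$. Choose $\chi$ with $|R|\sqrt{\chi/\mu}\le\omega_j/4$, and take $\eta\le\omega_j/4$. On each full window, (5) gives $|\Delta z|\le h\sqrt{\chi/\mu}$, so
$$
\Delta w_j=\Delta x_j+(R\Delta z)_j\ge\omega_jh/2\ge2\delta.
$$
After $k$ full windows, $w_j$ remains at least $(2k-1-K_1)\delta$. So $z_j$ is constant after a bounded number of windows, and its total increase is $O(\delta)$. Since $z_j^*$ is constant, $|y_j|=O(\delta)$, and (6) applies. $\square$

### S2 Stability and existence of analytic flows

For $\beta^\circ\in\Omega$, let $E$ be the $p\times m$ matrix whose columns are the elements of $\mathcal A(\beta^\circ)$, and put $Q=E'J(\beta^\circ)E$. Condition B says that $y'Qy>0$ for all nonzero $y$ with $\mathbf 1'y=0$.

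**Proposition 1.** *Let $\gamma$ be a piecewise analytic flow in $\Omega$ on a compact interval. There are $C,\delta_0>0$ such that, for $0<\delta\le\delta_0$, every $\delta$-path $\beta$ on a subinterval $[a,b]$ with $|\beta(a)-\gamma(a)|\le\delta$ satisfies $|\beta-\gamma|\le C\delta$ on $[a,b]$.*

*Proof.* As in Step 2 above, it suffices to work on a short one-sided neighborhood $I$ of a point $t^\circ$, on which $\gamma$ is analytic. Put $\beta^\circ=\gamma(t^\circ)$.

Fix a ball around $\beta^\circ$ on which $g$ is analytic and Lipschitz, and on which the slacks of directions outside $\mathcal A(\beta^\circ)$ are bounded away from zero. For $I$ and $\delta$ small, both paths stay well inside this ball and move only along columns of $E$. Translating $\beta$ by $\gamma(a)-\beta(a)$ multiplies $\delta$ by at most a constant, so assume $\beta(a)=\gamma(a)$. Then
$$
\gamma=\beta^\circ+Ez^*,\qquad\beta=\beta^\circ+Ez,\qquad\mathbf 1'z^*(t)=\mathbf 1'z(t)=t-t^\circ,
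$$
where $z,z^*$ are nondecreasing and $1$-Lipschitz, and $z^*$ is analytic.

We now change the clock to obtain a reflection problem. Define
$$
G(z)=E'g(\beta^\circ+Ez)+M(\mathbf 1'z)\mathbf 1,\qquad\tau(t)=\min_iG_i(z(t)),\qquad\tau^*(t)=\min_iG_i(z^*(t)).
$$
For large $M$, the matrix $R=DG(0)=Q+M\mathbf 1\mathbf 1'$ satisfies the hypothesis of S1, by Condition B and compactness of the unit sphere. Also $\tau(t)=M(t-t^\circ)-\|g(\beta(t))\|_\infty$, and likewise for $\tau^*$. So for large $M$ both clocks increase at rate at least $1$. They agree at $a$, and the vector of slacks along $\beta$ is $G(z)-\tau\mathbf 1$.

Some $z_i^*$ is nonconstant, so its slack vanishes identically and $\tau^*=G_i(z^*)$ is analytic. Therefore
$$
\zeta^*=z^*\circ(\tau^*)^{-1},\qquad w^*(u)=G(\zeta^*(u))-u\mathbf 1
$$
form an analytic $0$-complementary pair on $\tau^*(I)$. Let $C_0$ be its constant in Lemma 3. This constant remains valid when $I$ shrinks. We may therefore assume $|DG(z)-R|\le1/(2C_0)$ whenever $|z|$ is at most twice the length of $I$.

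Let $b_1$ be the last time in $[a,b]$ with $\tau(b_1)\in\tau^*(I)$. On $[\tau(a),\tau(b_1)]$, put $\zeta=z\circ\tau^{-1}$ and $D=\max|\zeta-\zeta^*|$. The pair $(\zeta,\,G(\zeta)-u\mathbf 1)$ is $\delta$-complementary. Its second member differs from $w^*+R(\zeta-\zeta^*)$ by at most $D/(2C_0)$. Lemma 3 gives
$$
D\le C_0\bigl(\delta+D/(2C_0)\bigr),\qquad\text{so}\qquad D\le2C_0\delta.
$$

Finally we return to the original clock. For $t\le b_1$, put $t^*=(\tau^*)^{-1}(\tau(t))$. Then $|z(t)-z^*(t^*)|\le D$, and summing coordinates gives $|t-t^*|\le\sqrt mD$. Hence $|z(t)-z^*(t)|\le(1+\sqrt m)D$. If $b_1<b$, then $t^*=\max I$ at $t=b_1$, so $b-b_1\le\sqrt mD$. The Lipschitz bound covers this last interval. $\square$

We use two more facts. First, a continuous strongly monotone map $F$ on a nonempty closed convex set $K$ has a unique $y\in K$ with $(\tilde y-y)'F(y)\ge0$ for all $\tilde y\in K$ (Facchinei and Pang, 2003, Theorem 2.3.3). Second, for each nonempty set $S$ of columns of $E$, the matrix
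$$
\begin{pmatrix}Q_{SS}&-\mathbf 1\\\mathbf 1'&0\end{pmatrix} \tag{8}
$$
is nonsingular. Indeed, a null vector $(y,\lambda)$ has $\mathbf 1'y=0$ and $y'Q_{SS}y=0$, so it vanishes.

The next construction follows the successive complementarity method of van der Schaft and Schumacher (1998).

**Lemma 4.** *From every $\beta^\circ\in\Omega$ there is an analytic flow on some interval $[0,h]$ with $h>0$.*

*Proof.* We construct formal power series
$$
z=\sum_{k\ge1}z^kt^k,\qquad\lambda=-\|g(\beta^\circ)\|_\infty+\sum_{k\ge1}\lambda_kt^k,\qquad w=E'g(\beta^\circ+Ez)-\lambda\mathbf 1=\sum_{k\ge1}w^kt^k
$$
with $\mathbf 1'z=t$. For each $i$, at most one of $z_i,w_i$ will be a nonzero series, and that series will have a positive leading coefficient.

Suppose this has been arranged below order $k$. Let $P$ be the set of indices for which $z_i$ already has a nonzero coefficient, and $N$ the corresponding set for $w_i$. We have $w^k=Qz^k+b^k-\lambda_k\mathbf 1$, where $b^k$ is determined by lower orders. Consider
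$$
K_k=\{y:\ \mathbf 1'y=1_{\{k=1\}},\ \ y_i=0\text{ for }i\in N,\ \ y_i\ge0\text{ for }i\notin P\cup N\}.
$$
This set is a simplex for $k=1$ and contains $0$ for $k>1$. The map $y\mapsto Qy+b^k$ is strongly monotone on it. Let $z^k$ solve the corresponding variational inequality. Linear programming duality supplies $\lambda_k$ such that $w_i^k=0$ on $P$, while $w_i^k\ge0$ and $w_i^kz_i^k=0$ outside $P\cup N$. This continues the construction.

Let $S=\{i:z_i\ne0\}$. The series $(z_S,\lambda)$ formally solves
$$
E_S'g(\beta^\circ+E_Sz_S)=\lambda\mathbf 1,\qquad\mathbf 1'z_S=t.
$$
By (8), this system has only one formal solution with the given constant term. By the analytic implicit function theorem, it has an analytic solution. So the series converge. For small $t\ge0$, the signs of the leading coefficients make $z$ nondecreasing and $w\ge0$, with $w_S=0$. Thus $w$ is the vector of slacks, and $\beta^\circ+Ez(t)$ is a flow. $\square$

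### S3 Proofs of Theorems 1 and 2 and Corollary 1

**Proof of Theorem 2.** By Proposition 1 with $\delta\downarrow0$, every flow from a point of $\Omega$ initially agrees with the analytic flow of Lemma 4. Two flows therefore cannot separate at a point of $\Omega$. The union of all flows in $\Omega$ from $\beta^\circ$ defines $\beta_\infty$. If $t_{\max}<\infty$, this Lipschitz curve has a limit, and Lemma 4 would extend the curve if the limit were in $\Omega$.

Take any sequence of EEBoost runs with $\epsilon\to0$. Their interpolations, and the associated functions $z_v$, are $1$-Lipschitz. Along a subsequence they converge locally uniformly, to $\bar\beta$ and $\bar z_v$ say. Suppose $\bar\beta\in\Omega$ and $w_v(\bar\beta)>0$ on a compact interval. Then for small $\epsilon$ no step along $v$ overlaps that interval, so $\bar z_v$ is constant there. Thus $\bar\beta$ is a flow until it leaves $\Omega$, and it equals $\beta_\infty$ on $[0,t_{\max})$. This proves (4), uniformly over ties.

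By (4), for small $\epsilon$ the interpolated run on $[0,t_1]$ stays in a compact subset of $\Omega$, where $J$ is bounded. It is therefore an $O(\epsilon)$-path. If $\beta_\infty$ is piecewise analytic, Proposition 1 gives the rate. $\square$

**Proof of Theorem 1.** Assume (a). By continuity, no coordinate changes sign, so each $z_v(s)=(v'\beta_L(s))_+$ is nondecreasing. These functions sum to $s$, and by (2) $z_v$ vanishes wherever $w_v(\beta_L)>0$. Hence $\beta_L$ is a flow.

The set $\{v:z_v(s)>0\}$ increases with $s$. So $[s_0,s_1]$ splits into finitely many closed intervals, on the interior of each of which it equals a fixed nonempty set $S$. By continuity, on the whole closed interval,
$$
\beta_L=E_Sz_S,\qquad E_S'g(E_Sz_S)=\lambda\mathbf 1,\qquad\mathbf 1'z_S=s,
$$
where $\lambda=-\|g(\beta_L)\|_\infty$. At each point, including the endpoints, the last two equations have a nonsingular Jacobian of the form (8). By the implicit function theorem, their continuous solution is analytic. Thus $\beta_L$ is a piecewise analytic flow, and Theorem 2 gives (c).

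Clearly (c) implies (b). Under (b), $\beta_L$ is $1$-Lipschitz in the $L_1$ norm, so for $s<s'$,
$$
\sum_j|\beta_{L,j}(s')-\beta_{L,j}(s)|\le s'-s=\sum_j\bigl(|\beta_{L,j}(s')|-|\beta_{L,j}(s)|\bigr).
$$
Each term on the right is at most the corresponding term on the left. Equality therefore holds term by term, which gives (a). $\square$

**Proof of Corollary 1.** Let $g_0$ be the linearization of $g$ at $\beta^\circ$. Let $r(t)=o(t)$ be the supremum of $\|g-g_0\|_\infty$ over the $L_1$ ball of radius $t$ around $\beta^\circ$. By the definition of $d$, every direction with positive weight in $d$ minimizes $v'J(\beta^\circ)d$ over $\mathcal A(\beta^\circ)$. So $\beta^\circ+td$ is a flow of $g_0$ for small $t$.

Up to time $T\epsilon$, EEBoost for $g$ is a $\delta$-path for $g_0$ with $\delta=2r(T\epsilon)+O(\epsilon)$. Proposition 1, applied to $g_0$, gives
$$
|\beta_B(T)-\beta^\circ-T\epsilon d|\le C\bigl(\epsilon+r(T\epsilon)\bigr).
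$$
A monotone $L_1$ path is a flow of $g$, and hence a $2r(t)$-path for $g_0$ up to time $t$. The same proposition gives $|\beta_L(s+t)-\beta^\circ-td|\le2Cr(t)$. $\square$

### S4 Proof of Theorem 3

Indices of three-dimensional vectors are read modulo $3$. In each example we assign a *cost* to every coordinate. We let $g$ be the vector of costs minus a common constant, large enough to make all entries negative on the ball considered. EEBoost then adds $\epsilon$ to a coordinate of least cost. Condition (2) says that $\beta_L\ge0$ and that its positive coordinates have least cost.

**Proof of (i).** We use a cyclic matrix of the type in Bernard and El Kharroubi (1991). Give $\beta_j$ the cost $\beta_j+b\beta_{j+1}$, with $b>2$. The principal minors of $J$ are $1$ and $1+b^3$. A solution of (2) cannot have support $\{j\}$ or $\{j,j+1\}$, since coordinate $j$ would then cost more than coordinate $j+1$. With full support the costs are equal, which forces $\beta_L(s)=s\mathbf 1/3$.

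Let $\Phi$ be the mean cost minus the least cost. Each step raises the mean by $(1+b)\epsilon/3$ and the minimum by at most $\epsilon$. Hence $\Phi(\beta_B(T))\ge(b-2)T\epsilon/3$. Since $\Phi$ is Lipschitz and vanishes on $\beta_L$, the claim follows. $\square$

The other two examples amplify a single step through a rotating sequence of ties, in the spirit of Mandelbaum (1989). Define a $3\times3$ matrix $H$, whose symmetric part is the identity, by
$$
(H\xi)_j=\xi_j-\tfrac92(\xi_{j-1}-\xi_{j+1}).
$$

**Lemma 5.** *Start from $(\xi_0,\xi_1,\xi_2)=(\epsilon,0,0)$. Each step either adds $\epsilon$ to one coordinate or is idle, and comes with numbers $f_j>-\epsilon/2$. A step on $\xi_j$ requires $(H\xi)_j+f_j\le0$. An idle step requires $(H\xi)_j+f_j\ge0$ for all $j$.*

*Suppose the steps are grouped into stages $k=1,2,\dots$, where $f_{k+1}\ge14\cdot3^k\epsilon$ throughout stage $k$, and that stage ends only with an idle step at which $f_k<0$. Then $\max_j\xi_j\le3^{k+1}\epsilon$ throughout stage $k$, and $\xi_k\ge3^k\epsilon$ at its end.*

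*Proof.* The entries of $H\xi$ are multiples of $\epsilon/2$, so a step on $\xi_j$ requires $(H\xi)_j\le0$. At the end of stage $k$ we have $(H\xi)_k>0$, and this also holds initially with $k=0$.

Put $X_0=\epsilon$ and $X_{-1}=X_{-2}=0$. We claim that only $\xi_k$ moves in stage $k$, and that its final value is
$$
X_k=m_k+\pi_k,\qquad m_k=\tfrac92(X_{k-1}-X_{k-2}),\qquad0<\pi_k\le\epsilon.
$$
With $\pi_0=\epsilon$, any such recursion has the solution $X_k=\sum_{l=0}^k\pi_{k-l}\{2\cdot3^l-(3/2)^l\}$. In particular, $3X_{k-1}\le X_k\le3^{k+1}\epsilon$.

Assume the claim for earlier stages. Then $\xi_k$ starts stage $k$ at $X_{k-3}\le m_k$. Until another coordinate moves, $\xi_k$ is raised only when it is at most $m_k$. So all entries stay at most $m_k+\epsilon\le3^{k+1}\epsilon$. Consequently $(H\xi)_{k+1}\ge-13.5\cdot3^k\epsilon$, and $\xi_{k+1}$ cannot move. Also $(H\xi)_{k-1}$ starts positive and increases with $\xi_k$, so $\xi_{k-1}$ cannot move. The stage ends with $\xi_k>m_k$, which proves the claim. $\square$

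In (ii) and (iii), take $\epsilon=1/(N+\frac12)$ for large integers $N$.

**Proof of (ii).** Let $\psi$ be a smooth $3$-periodic function with values in $[0,1]$, equal to $1$ on $[1,3]$ and to $0$ on $[\frac13,\frac23]$. For a small $\kappa\in(0,1)$, put $\phi(\sigma)=\kappa3^{-1/\sigma}$ for $\sigma>0$ and $\phi(\sigma)=0$ otherwise. Give the five coordinates $\sigma,\nu,\xi_j$ the respective costs $0$, $\nu-1$ and $(H\xi)_j+f_j$, where
$$
f_j=\phi(\sigma)\psi(1/\sigma+j)+\kappa(\nu-1)\bigl(\nu-1-\phi(\sigma)/300\bigr).
$$
The first term is taken to be $0$ for $\sigma\le0$. The $f_j$ are $C^\infty$, with first derivatives $O(\kappa)$ on $\{\|\beta\|_1\le2\}$. If $\mathbf 1'd=0$, then
$$
d'Jd\ge|d_\xi|^2+d_\nu^2-O(\kappa)|d|^2\ge\bigl(\tfrac15-O(\kappa)\bigr)|d|^2.
$$
So Condition B holds on this ball for small $\kappa$. Raising $\nu$ from $0$ to $1$ and then $\sigma$ from $0$ to $1$, with $\xi=0$, gives a monotone $L_1$ path.

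EEBoost first takes $N+1$ steps on $\nu$, reaching $\nu=1+\epsilon/2$, and never selects $\nu$ again. At time $2$ we therefore have $\sigma+\|\xi\|_1=1-\epsilon/2$. If $\sigma\le1/2$ at that time, then $\|\xi\|_1\ge1/4$. Assume from now on that $\sigma$ passes $1/2$.

Regard steps on $\sigma$ as idle. After the steps on $\nu$,
$$
f_j=\phi(\sigma)\psi(1/\sigma+j)-\kappa\epsilon\bigl(\phi(\sigma)-150\epsilon\bigr)/600>-\epsilon/2.
$$
Call $\{\sigma:n\le1/\sigma<n+1\}$ *phase $n$*, and call $\{\sigma:n+\frac13\le1/\sigma\le n+\frac23\}$ its *window*. In phase $n$, the factor $\psi(1/\sigma+j)$ equals $1$ unless $j\equiv-n$, and for that index it vanishes on the window. A window on which $\phi>150\epsilon$ has $n=O(\log(1/\epsilon))$. Its length therefore exceeds $\epsilon$, so $\sigma$ cannot skip it, and $f_{-n}<0$ there.

Let the first step on $\xi$ occur at $\sigma^\circ$, in phase $n_0$. This step requires $f_j\le0$, so $j\equiv-n_0$ and $\phi(\sigma^\circ)\ge150\epsilon$. It is forced no later than the first window on which $\phi>150\epsilon$, so $\phi(\sigma^\circ)\le9\cdot150\epsilon$. Relabel cyclically so that this step is on $\xi_0$.

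For $1\le k\le n_0-2$, end stage $k$ with the first idle step taken from the window of phase $n_0-k$. At that step $f_k<0$. Throughout stage $k$, $\sigma$ lies in phase $n_0-k+1$ or $n_0-k$, so
$$
f_{k+1}\ge\phi(\sigma)-\epsilon/2\ge150\cdot3^{k-2}\epsilon-\epsilon/2\ge14\cdot3^k\epsilon.
$$
Lemma 5 gives $\|\xi\|_1\ge3^{n_0-2}\epsilon$ at time $2$. Since $\kappa3^{-n_0-1}\le\phi(\sigma^\circ)\le1350\epsilon$, this is at least $\kappa/36450$. In both cases $\xi$ stays bounded away from $0$ at time $2$ as $N\to\infty$. $\square$

**Proof of (iii).** Fix $\rho\in(0,1)$ and put $c_j=u_j+(1+\rho)u_{j+1}+1_{\{j\ne0\}}$. Give the seven coordinates $u_j,\nu,\xi_j$ the respective costs
$$
c_j,\qquad c_0+\Lambda(\nu-1),\qquad c_j+\Lambda(H\xi)_j-(\nu-1).
$$
The symmetric part of the $u$ block of $J$ has least eigenvalue $(1-\rho)/2$. The off-diagonal blocks do not involve $\Lambda$. So $J+J'$ is positive definite for large $\Lambda\ge2$. Put $t_1=5+2/(1-\rho)$, and choose the common constant so that $g<0$ on the $L_1$ ball of radius $t_1+1$.

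The flow of the subsystem $(u,\nu)$ has $\nu\le1$, because $\nu$ costs more than $u_0$ when $\nu>1$. With $\xi=0$ it is therefore also a flow of the full system. By uniqueness, $\beta_\infty$ has $\xi\equiv0$ on $[0,t_1]$.

EEBoost first raises $\nu$ to $1+\epsilon/2$, where it remains, and then takes a step on $\xi_0$. Regard steps on $u$ as idle. The step rules of Lemma 5 hold with
$$
f_j=\bigl(c_j-\min_ic_i-\epsilon/2\bigr)/\Lambda.
$$

A step on $u_k$ lowers $c_{k+1}-c_k$ by $\epsilon$ and raises $c_{k-1}-c_k$ by $\rho\epsilon$. The idle steps therefore form runs $k=0,1,\dots$, with run $k$ on $u_k$. Let $l_k$ and $e_k$ be these two differences at the start of run $k$, and let $n_k$ be its length. Then $l_0=e_0=1$ and
$$
e_{k+1}=n_k\epsilon-l_k\in[0,\epsilon],\qquad l_{k+1}=e_k+\rho n_k\epsilon+e_{k+1}.
$$
Hence $\rho^k\le l_k\le2\rho^{k-1}+O(\epsilon)$ for $k\ge1$.

Let $k_1$ be the largest $k$ with $\rho^k\ge32\Lambda3^k\epsilon$. For $1\le k\le k_1$, end stage $k$ with step number $\lfloor\rho^k/(2\epsilon)\rfloor$ of run $k$. At that step $f_k<0$. Stage $k$ consists of the remainder of run $k-1$ and the beginning of run $k$. In both parts $c_{k+1}-\min_ic_i\ge\rho^k/2-\epsilon$, so $f_{k+1}\ge14\cdot3^k\epsilon$.

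Lemma 5 now applies. Through stage $k_1$ we have $\nu\le2$, $\|\xi\|_1\le1$ and $\|u\|_1\le1+2/(1-\rho)+o(1)$. So this stage is complete before time $t_1$. At its end, for a constant $c>0$ independent of $\epsilon$,
$$
|\xi|\ge3^{k_1}\epsilon\ge c\,\epsilon^{\alpha(\rho)},\qquad\alpha(\rho)=\frac{\log(1/\rho)}{\log(3/\rho)}.
$$
Choosing $\rho$ close enough to $1$ makes $\alpha(\rho)<\alpha$. $\square$
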